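\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{On the Correctness of Wang's Dual Method\\ for Linear Ascending Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof that Wang's dual method minimizes a
separable convex function under linear ascending constraints. The proof
tracks sums over suffixes of the variables, which no iteration can
decrease. One inequality replaces the case analysis and the main lemma of
the original argument. The same computation justifies a known correction
to the binary search in the method.
\end{abstract}

\section{Introduction}

The subject of this paper is the separable program
\begin{equation*}
\begin{array}{lll}
\mbox{\bf (P)}\qquad \mbox{minimize}_{\vec y} & F(\vec y)=\sum_{i=1}^n f_i(y_i) & \\[3pt]
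\phantom{\mbox{\bf (P)}}\qquad \mbox{subject to} & \sum_{i=1}^k y_i\le \sum_{i=1}^k\alpha_i, & k=1,\dots,n,\\[3pt]
 & 0\le y_i\le\beta_i, & i=1,\dots,n,
\end{array}
\end{equation*}
where each $f_i$ is strictly convex and continuously differentiable,
$0\le\alpha_i<\infty$, and $0\le\beta_i\le\infty$. It models, for instance,
inventory decisions with downward substitution \cite{wang} and power
allocation \cite{damico}. The main theorem of Wang \cite[Theorem 1]{wang},
where the problem is called (P3), states that a certain dual method solves
it in at most $n$ iterations. Each iteration solves one scalar equation.
Our contributions are as follows.
\begin{enumerate}
\item We give a simpler proof of this theorem, for the same algorithm and
under the same assumptions. The proof covers every choice of root when an
equation has several. It uses only elementary convexity and the
intermediate value theorem.
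\item We deduce that the search step of the algorithm can be carried out by
bisection over the indices with positive multipliers, in line with an
observation of Vidal, Jaillet and Maculan \cite{vidal}.
\end{enumerate}

\subsection{Literature Review}

The closest work is \cite{wang}, which contains the only earlier proof of
the theorem that we know. That proof is a backward induction on sums that
begin at the most recently processed block of variables. It has a separate
base case and three inductive cases. The last case needs two further facts:
that a particular multiplier is positive (Lemma 2 there, proved by
contradiction in two more cases), and that no multiplier increases (stated
without proof). We keep the backward induction and the device, from the
appendix of \cite{wang}, of splitting a sum at the last positive
multiplier. We assume no result of that paper.

Other finite methods for this class of problems are due to Padakandla and
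Sundaresan \cite{padakandla}, D'Amico, Sanguinetti and Palomar
\cite{damico}, and Akhil and Sundaresan \cite{akhil}. They may solve on the
order of $n$ equations per iteration, and their correctness proofs concern
those methods rather than Wang's.

Several ideas behind our proof have appeared elsewhere. Viewed in terms of
cumulative multipliers, Wang's method is a relative of the pool adjacent
violators algorithm \cite{ayer,best}, and our invariant has the form of the
usual partial-sum optimality condition for isotonic regression. The
standard analysis of that algorithm merges two pools at a time and compares
their values. Wang's method does not compute these intermediate values, and
we will not need them. Truncating a monotone sequence at one level is
familiar from dynamic programming for isotonic regression; see Rote
\cite{rote}. Finally, Vidal et al.\ \cite[Corollary 1]{vidal} use the fact
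that raising the later variables, with the total fixed, preserves the
constraints on that part of the range. Schoot Uiterkamp, Hurink and Gerards
\cite{schoot} apply a similar monotonicity one variable at a time. Both
papers first establish a monotonicity theorem for optimal solutions. Here
monotonicity is read off from a test that the algorithm has already seen
fail.

\subsection{Structure of the paper}

Section \ref{sec:dual} states the method and gives the whole proof.
Section \ref{sec:search} discusses how to implement the search step, and
Section \ref{sec:conclusion} concludes.

\section{The Dual Method}\label{sec:dual}

We follow the notation of \cite{wang}. Let $g_i=f_i'$, $l_i=g_i(0)$ and
$h_i=g_i(\beta_i)$, and let $\bar y_i$ be the minimizer of $f_i$ on
$[0,\beta_i]$.\footnote{If $\beta_i=\infty$, then $h_i$ is a limit. As in
\cite{wang}, we take $\bar y_i$ to exist, since the algorithm starts from
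it. For $\beta_i=\infty$ this gives $h_i>0$, so $H_i(x)$ is defined for all
$x\le0$. Existence can always be arranged by replacing $\beta_i$ with
$\min\{\beta_i,\sum_k\alpha_k\}$, which does not change the feasible set.}
For $x\le 0$, put
\[
\phi_i(x)=\max\{l_i,\min\{x,h_i\}\},\qquad H_i(x)=g_i^{-1}(\phi_i(x)).
\]
The function $H_i$ is continuous and nondecreasing, and it vanishes for
$x\le l_i$. The derivative of $f_i(y)-xy$ at $y=H_i(x)$ is $\phi_i(x)-x$,
which is positive only if $H_i(x)=0$ and negative only if
$H_i(x)=\beta_i$. Hence $H_i(x)$ minimizes $f_i(y)-xy$ on $[0,\beta_i]$. In
particular, $H_i(x)\le H_i(0)=\bar y_i$.

We begin with the standard sufficient condition for optimality. Write
$D_k(\vec z)=\sum_{i=1}^k(z_i-\alpha_i)$, with $D_0=0$. Given multipliers
$\lambda_1,\dots,\lambda_n\ge0$, set
\begin{equation}\label{eq:primal}
x_i=-\sum_{k=i}^n\lambda_k,\qquad y_i=H_i(x_i).
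\end{equation}
Then $\vec y$ solves {\bf (P)} provided that
\begin{equation}\label{eq:kkt}
D_k(\vec y)\le 0\quad\mbox{and}\quad \lambda_kD_k(\vec y)=0,
\qquad k=1,\dots,n.
\end{equation}
Indeed, $F(\vec z)+\sum_k\lambda_kD_k(\vec z)$ differs by a constant from
$\sum_i(f_i(z_i)-x_iz_i)$, so $\vec y$ minimizes it over the box
$0\le z_i\le\beta_i$. Every feasible $\vec z$ therefore satisfies
\[
F(\vec z)\ge F(\vec z)+\sum_k\lambda_kD_k(\vec z)
\ge F(\vec y)+\sum_k\lambda_kD_k(\vec y)=F(\vec y).
\]

The algorithm selects indices $0=w_0<w_1<\dots<w_L\le n$ and changes only
the multipliers $\lambda_{w_1},\dots,\lambda_{w_L}$. We call
$\{w_{t-1}+1,\dots,w_t\}$ \emph{block} $t$, and define
\[
p_t=\sum_{u=t}^L\lambda_{w_u},\qquad
E_{a,b}(p)=\sum_{s=w_{a-1}+1}^{w_b}\bigl(H_s(-p)-\alpha_s\bigr)
\quad (p\ge0).
\]
We call $p_t$ the \emph{price} of block $t$, since $x_s=-p_t$ throughout
that block. The prices satisfy $p_1\ge\dots\ge p_L\ge p_{L+1}=0$. The
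quantity $E_{a,b}(p)$ is the excess of blocks $a,\dots,b$ at a common price
$p$. It is continuous and nonincreasing in $p$.

\medskip
\noindent\hrulefill

\noindent{\bf Algorithm 1} (Wang \cite{wang})

\medskip
\noindent{\bf Step 0: Initialization.} Let
$d_k=D_k(\bar y_1,\dots,\bar y_n)$ and $w_0=0$. Define
\[
w_{t+1}=\min\{k: w_t<k\le n,\ d_k\ge d_{w_t}\}
\]
for as long as this set is nonempty, and let $w_L$ be the last index
defined. Set $\lambda_k=0$ for all $k$, and set $j=L$.

\medskip
\noindent{\bf Step 1: Main Loop.} While $j>0$, find
\begin{equation}\label{eq:r}
r=\min\{k: j\le k\le L,\ E_{j,k}(p_{k+1})\ge0\}
\end{equation}
and choose any $q$ with
\begin{equation}\label{eq:q}
q\ge p_{r+1},\qquad E_{j,r}(q)=0.
\end{equation}
Set $\lambda_{w_r}=q-p_{r+1}$ and $\lambda_{w_t}=0$ for $j\le t<r$. Then
decrease $j$ by one.

\medskip
\noindent{\bf Step 2: Output.} Return $\vec y$ from (\ref{eq:primal}),
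together with $\eta_i=(\phi_i(x_i)-x_i)^+$ and
$\delta_i=(x_i-\phi_i(x_i))^+$.

\noindent\hrulefill
\medskip

Step 1 can always be executed. The index $r$ exists because
$E_{j,L}(p_{L+1})=d_{w_L}-d_{w_{j-1}}\ge0$. A root $q$ exists by the
intermediate value theorem, because $E_{j,r}(p_{r+1})\ge0$ and
$E_{j,r}(p)=-\sum_{s=w_{j-1}+1}^{w_r}\alpha_s\le0$ for large $p$.

In \cite{wang}, the unknown is written as $\xi=q-p_{r+1}$, and the
possibilities $r=j$ and $r>j$ are listed as Cases 1 and 2. Case 2 also has
a branch for when $r$ does not exist, which we have just seen is never
taken. So the two descriptions define the same algorithm. The outputs
$\eta_i$ and $\delta_i$ are the multipliers of the bounds: by construction
$g_i(y_i)=x_i+\eta_i-\delta_i$, with $\eta_i>0$ only if $y_i=0$ and
$\delta_i>0$ only if $y_i=\beta_i$. Thus (\ref{eq:kkt}) gives the full KKT
system.

\begin{theorem}[Wang \cite{wang}]\label{thm:main}
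Algorithm 1 stops after $L\le n$ iterations of its main loop, and its
output is an optimal solution of {\bf (P)}.
\end{theorem}

To prove the theorem, we follow the suffix sums
\[
T_k=\sum_{t=k+1}^L E_{t,t}(p_t)=D_{w_L}(\vec y)-D_{w_k}(\vec y),
\qquad k=0,\dots,L,
\]
where the prices and $\vec y$ come from the current multipliers.

\begin{proposition}\label{prop:main}
When the counter reaches the value $j$ $(j=L,L-1,\dots,0)$, let
\[
C=\{j\}\cup\{k: j<k\le L,\ \lambda_{w_k}>0\}.
\]
Then $T_k\ge0$ for $j\le k\le L$, and $T_k=0$ for $k\in C$.
\end{proposition}

\noindent{\bf Proof of Theorem \ref{thm:main}:} The counter falls from $L$
to $0$, so there are $L\le n$ iterations. At the end, Proposition
\ref{prop:main} with $j=0$ gives $D_{w_t}(\vec y)=T_0-T_t\le0$, with
equality if $\lambda_{w_t}>0$. All other multipliers are zero, so the
second condition in (\ref{eq:kkt}) holds. For the first, fix $k$ and take
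the largest $t$ with $w_t\le k$. Step 0 ensures that $d_k\le d_{w_t}$.
Since $y_i\le\bar y_i$ for all $i$,
\[
D_k(\vec y)\le D_{w_t}(\vec y)+d_k-d_{w_t}\le0 .
\]
Hence (\ref{eq:kkt}) holds and $\vec y$ is optimal. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:main}:} For $j=L$ the claim is
that the empty sum $T_L$ is zero. Assume the claim for some $j\ge1$, and
let $r$ and $q$ be chosen by Step 1. We first show that
\begin{equation}\label{eq:claim}
r\in C\qquad\mbox{and}\qquad q\le p_t\quad\mbox{for } j<t\le r.
\end{equation}
This is trivial if $r=j$. If $r>j$, let $k$ be the largest element of $C$
below $r$. Then $p_{k+1}=\dots=p_r$, so
\begin{equation}\label{eq:key}
E_{j,r}(p_r)=E_{j,k}(p_{k+1})+T_k-T_r<0.
\end{equation}
The inequality holds because $E_{j,k}(p_{k+1})<0$ by the minimality of $r$,
while $T_k=0$ and $T_r\ge0$ by assumption. As $E_{j,r}$ is nonincreasing
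and vanishes at $q$, we get $p_r>q\ge p_{r+1}$. Thus $\lambda_{w_r}>0$ and
$q<p_r\le p_t$ for $t\le r$, which proves (\ref{eq:claim}).

Mark the quantities after the iteration with a prime. The iteration sets
$p'_t=q$ for $j\le t\le r$ and keeps $p'_t=p_t$ for $t>r$. By
(\ref{eq:claim}), no block after $j$ has its price raised. Therefore
\[
T'_k\ge T_k\ge0\quad(k\ge j),\qquad
T'_k=T_k\quad(k\ge r),\qquad
T'_{j-1}=E_{j,r}(q)+T_r=0,
\]
where the last equality uses $r\in C$. Finally, since $r\in C$ and
$\lambda'_{w_t}=0$ for $j\le t<r$,
\begin{equation}\label{eq:C}
C'\subseteq\{j-1\}\cup\{k\in C:k\ge r\}.
\end{equation}
So $T'_k=0$ for every $k\in C'$, and the claim holds for $j-1$.
\hfill$\Box$

\medskip
We add two comments on why the argument is short. First, (\ref{eq:key})
evaluates the excess at $p_r$, although the algorithm tests it at
$p_{r+1}$. The resulting chain $p_r>q\ge p_{r+1}$ contains both of the
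auxiliary facts needed in \cite{wang}. It says that an iteration gives the
new block the price $q$ and replaces each later price $p_t$ by
$\min\{p_t,q\}$. Second, the sums $T_k$ end at the fixed index $w_L$, so
lowering prices moves all of them in the same direction. There is no need
to treat the constraints before and after $w_r$ separately. The constraints
between the indices $w_t$ are checked once, after the induction.

\section{The Search Step}\label{sec:search}

Theorem \ref{thm:main}, like its proof in \cite{wang}, takes $r$ to be the
minimum in (\ref{eq:r}). To find that minimum, \cite{wang} suggests a
binary search over $j+1,\dots,L$. Vidal et al.\ \cite[Section 5]{vidal}
noticed that the test values $E_{j,k}(p_{k+1})$ need not be monotone in
$k$, and reported that the search should be confined to active constraints.

A small example shows that the restriction matters. Take $n=4$,
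$\alpha_i=5$, $\beta_i=\infty$ and $f_i(y)=(y-c_i)^2/2$ with
$\vec c=(8,10,5,11)$. Then $w_t=t$, and $(p_2,p_3,p_4)=(5,3,3)$ when the
counter reaches $1$. The test values for $k=1,2,3,4$ are $-2,2,-1,14$. The
correct index $r=2$ gives the optimum $(4,6,2,8)$. Bisection over
$\{2,3,4\}$ probes $3$ and then returns $4$, which gives the infeasible
point $(4.5,6.5,1.5,7.5)$.

Our proof justifies the restricted search. By (\ref{eq:claim}), the index
$r$ lies in $C$. If $k<m$ are consecutive elements of $C$, then
$p_{k+1}=\dots=p_m$ and $T_k=T_m=0$, so as in (\ref{eq:key}),
\[
E_{j,m}(p_{m+1})\ge E_{j,m}(p_m)=E_{j,k}(p_{k+1})+T_k-T_m=E_{j,k}(p_{k+1}).
\]
The test values are thus nondecreasing along $C$, and bisection over $C$
finds $r$. Each test takes $O(n)$ operations if evaluating $H_i$ counts as
one. If solving (\ref{eq:q}) takes $\mathcal I\ge n$ operations, we recover
the total bound $O(\max\{n^2\log n,\,n\mathcal I\})$ stated in \cite{wang}.

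One can also scan $C$ in increasing order and use the counting argument
familiar from pooling adjacent violators. By (\ref{eq:C}), an index that
fails the test leaves $C$ and never returns. Each iteration has exactly one
successful test. Hence the whole run makes at most $2L$ tests, and its cost
is $O(n\mathcal I)$.

\section{Conclusions}\label{sec:conclusion}

We have shown that each iteration of Wang's dual method truncates the
existing prices at the level that brings the total excess of the processed
blocks to zero. Truncation cannot decrease a suffix sum of the earlier
blocks, and it leaves unchanged every such sum whose multiplier stays
positive. These two facts give feasibility and complementary slackness, and
hence the correctness of the method.

\end{document}
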